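# Rates of convergence for nonparametric regression when differences of correlated residuals are concentrated

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bandwidth selectors for short-range dependent residuals aim at a mean integrated squared error of order $n^{-4/5}$ for a twice differentiable curve. We show that this can be too large by a power of $n$, even for a Markov chain with normal marginals and autoregressive covariances. Let $u^{\kappa+o(1)}$, with $0<\kappa<1$, be the largest probability that a first difference of the residuals falls in an interval of length $u$. The best exponent that can be guaranteed is $4/5$ for $\kappa\ge 2/3$, $(2-\kappa)/(1+\kappa)$ for $1/2\le\kappa\le2/3$, and $1$ for $\kappa\le1/2$. One estimator, which knows neither the residual law nor the smoothness, attains these exponents for stationary residuals that have all moments and are absolutely regular at a stretched exponential rate. Matching lower bounds hold for every known law satisfying a conditional information bound. The results extend to differences of order $k$ and smoothness above $k+\frac12$. For laws satisfying the information bound above the upper threshold we also find, and attain, the exact minimax constant over periodic Sobolev balls.

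*Some key words:* Correlated residuals; Concentration function; Differences; Local asymptotic normality; Minimax rate; Nonparametric regression.

## 1. INTRODUCTION

Consider observations
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n\qquad(i=1,\dots,n),\tag{1·1}$$
where $g$ is smooth and the residuals are stationary, with mean zero and summable covariances $\gamma_\nu$. The asymptotic risk of a kernel estimator involves the residuals only through $S=\sum_\nu\gamma_\nu$. Herrmann, Gasser & Kneip (1992) used this fact to select the bandwidth without a model for the residuals. They estimated $S$ from second differences of the data; Müller & Stadtmüller (1988) had used first differences. For later developments see Hall, Lahiri & Polzehl (1995), Chan (2022), Neumann & Leucht (2025) and Caron Parte, Dedecker & Michel (2026).

The aim behind such methods is to recover $g$ as well as the unknown residual process permits. For Gaussian residuals with a bounded positive spectrum and curves of smoothness $s$, the optimal rate is $n^{-2s/(2s+1)}$ (Hall & Hart, 1990; Johnstone & Silverman, 1997). Faster rates are known for independent residuals with an irregular density (Jirak, Meister & Reiss, 2014). They arise because even a constant can then be estimated unusually fast (Ibragimov & Has'minskii, 1981). In both cases the difficulty of smoothing is that of estimating a local level.

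Under dependence this principle fails. Differencing is meant to remove $g$, but it leaves a displacement of about $g'/n$. If the differenced residuals concentrate near some point, the displacement can be measured, although the level itself remains an ordinary root-$n$ parameter. We determine how much concentration is needed and how much is gained. There are three ranges: the kernel rate, a family of intermediate rates, and the parametric rate for the whole curve. The two thresholds and the intermediate rates appear to be new.

Hall & Yatchew (2007) showed that separate observations of derivatives can give root-$n$ rates; no such observations are available here. Reiss & Selk (2017) showed that integrals of a support boundary can be estimated faster than the boundary itself, by removing bias. We need a similar effect for a singularity of unknown position and shape.

Above the upper threshold only the constant can be improved. We show that it is the constant of Pinsker (1980), with $S$ replaced by the part of $S$ that functions of differences cannot explain. Related efficiency results assume finite Fisher information and independent residuals or innovations (Stone, 1975; Golubev & Nussbaum, 1990; Steigerwald, 1992; Drost, Klaassen & Werker, 1997). We need neither assumption.

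The estimators are defined in § 2 and the results are stated in § 3. Examples follow in § 4, and all proofs are in the Appendix.

## 2. DEFINITION OF THE METHOD

Let $\Delta^k$ denote the forward difference of order $k\ge1$. Then
$$\Delta^kY_i=f(t_i)+\eta_i,\qquad \eta_i=\Delta^k\varepsilon_i,\qquad f(t)=\sum_{a=0}^k(-1)^{k-a}\binom ka g(t+a/n).$$

Put $\ell=\lceil\exp\{(\log n)^{1/2}\}\rceil$ and $m=\lfloor n/(4\ell)\rfloor$. Divide $[0,1]$ into $m$ cells of length $\tau=4\ell/n$, extending the last cell to $1$. Let $i_j=4\ell(j-1)+1$. In cell $j$ the first $2\ell$ observations are training data, and $Y_{i_j+3\ell}$ is a test observation. From the training data take
$$D_j=\Delta^kY_{i_j},\quad x_j=t_{i_j},\qquad D_j'=\Delta^kY_{i_j+\ell},\quad x_j'=t_{i_j+\ell}.$$

A candidate estimator is specified by integers $k,r$ and rational numbers $\delta>0$, $\alpha_1,\alpha_2,\alpha_3$. Set
$$u=n^{-\alpha_1},\quad 1/h=\lceil n^{\alpha_2}\rceil,\quad 1/b=\lceil n^{\alpha_3}\rceil,\quad w=un^{2\delta},\quad W=un^{11\delta},\quad J=\lceil1/\delta\rceil .$$

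(i) Consider the continuous functions $\tilde f$, bounded by $n$, that are polynomials of degree at most $r$ on each of the $1/h$ pieces of length $h$. On each piece count the $j$ with $|D_j-\tilde f(x_j)|\le u$. Choose $\tilde f$ to maximize the smallest count.

(ii) Put $U_j=D_j'-\tilde f(x_j')$. Consider the smooth functions $\psi$ that vanish outside $[-W,W]$ and satisfy
$$\frac1m\sum_j\psi'(U_j)=1,\qquad \frac1m\sum_j\psi^{(a)}(U_j)=0\quad(a=2,\dots,J).\tag{2·1}$$
Choose one for which $B=\max_{1\le a\le J+1}w^{a-1}\|\psi^{(a)}\|_\infty$ is at most twice its infimum. Set $X_j=\tilde f(x_j')+\psi(U_j)$.

(iii) Let $G$ be a $k$-fold integral of the step function equal to $n^kX_j$ on cell $j$.

(iv) On each of the $1/b$ pieces of length $b$, fit a polynomial of degree $r$ by least squares to the training values $Y_i-G(t_i)$. Add $G$ to the fit and truncate at $\pm\log n$.

We also admit the ordinary candidates given by (iv) with $G=0$. A candidate that is undefined is set to zero.

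List all candidates in a fixed order. Among the first $\lceil\log n\rceil$, select one with the smallest sum of squared prediction errors on the test observations. The estimator $\hat g$ equals, on each cell, the value of this candidate at the test point.

Step (i) is a form of mode regression (Lee, 1989). Its error is too large to be integrated. Step (ii) makes the mean response of $\psi$ almost exactly linear, so that the remaining errors cancel in sums. Conditions (2·1) resemble higher-order orthogonality (Mackey, Syrgkanis & Zadik, 2018), but they are imposed on the contaminated values $U_j$. The bandwidth $b$ then balances the noise in the levels against the accumulated noise in $G$.

## 3. ASYMPTOTIC RESULTS

We use the following assumptions.

*Assumption* 1. The residuals are strictly stationary, with mean zero and finite moments of all orders. Their coefficients of absolute regularity satisfy $\beta(l)\le C\exp(-l^c)$ for some $c,C>0$.

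*Assumption* 2. For some $s>k+\frac12$ and $A>0$, the curve lies in the Hölder ball $\mathcal G$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $A$, and the last is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $A$.

*Assumption* 3. The concentration function $Q(u)=\sup_x\operatorname{pr}(|\eta_1-x|\le u)$ satisfies $\log Q(u)/\log u\to\kappa$ as $u\to0$.

*Assumption* 4. Let $0<\kappa<2$. For each $n$ there is a latent variable $\Omega$, given which $(\varepsilon_1,\dots,\varepsilon_n)$ has a positive, continuously differentiable density. Its Fisher information matrix $I_\Omega$ for translations satisfies
$$a^{\rm T}I_\Omega a\le C\sum_{i=1}^na_i^2+\sum_{i=1}^{n-k}V_i(\Delta^ka_i)^2\qquad(a\in\mathbb R^n).$$
Here the $V_i\ge0$ are functions of $\Omega$, $\operatorname{pr}(V_i>x)\le Cx^{-\kappa/2}$ for $x\ge1$, and $C$ does not depend on $n$.

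Assumption 3 serves for the upper bound. It requires no density, symmetry or unique mode, and it permits atoms. Assumption 4 serves for the lower bounds. It says that levels are regular and that differences are at most as informative as the exponent $\kappa$ suggests. Section 4 gives laws satisfying Assumptions 1, 3 and 4 for every $k$ and every $0<\kappa<1$.

Define the thresholds
$$\kappa_1=\frac{2(s-k)}{s+2k(s-k)},\qquad \kappa_2=\frac2{2k+1},$$
and the exponent
$$\rho=\begin{cases}1&(\kappa\le\kappa_1),\\[4pt] \dfrac{s(2-\kappa)}{2k\{1+\kappa(s-k)\}}&(\kappa_1\le\kappa\le\kappa_2),\\[10pt] \dfrac{2s}{2s+1}&(\kappa\ge\kappa_2).\end{cases}\tag{3·1}$$

All bounds below are uniform in $g$, with the residual law fixed. An event is called *almost certain* if its complement has probability $O(n^{-a})$ for every $a$.

The first two propositions describe steps (i) and (ii). In both we suppose that Assumptions 1–3 hold with $\kappa<\kappa_2$, and that
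$$r\ge s,\qquad 0<\delta<\tfrac1{12},\qquad 0<\alpha_2<1-\kappa\alpha_1,\qquad k<\alpha_1<k+\alpha_2(s-k).\tag{3·2}$$

PROPOSITION 1. *There is a constant $c_1>0$ such that, almost certainly, some number $x_*$ determined by $g$ and the $D_j$ has the following properties. The law of $\eta_1$ gives mass at least $c_1Q(u)$ to $[x_*-4u,x_*+4u]$, and $\|\tilde f-f-x_*\|_\infty\le un^\delta$.*

PROPOSITION 2. *One can write $X_j=f(x_j')+c_*+\xi_j$, where $c_*$ is random but does not depend on $j$. On an almost certain event $\mathcal E$, uniformly in $j_0$ and $L$,*
$$E\Big\{1_{\mathcal E}\max_{l\le L}\Big(\sum_{j=j_0+1}^{j_0+l}\xi_j\Big)^2\Big\}\le L\,u^{2-\kappa}n^{33\delta+o(1)}.$$

Write $\|\cdot\|$ for the norm of $L^2[0,1]$. The main results are the next two theorems.

THEOREM 1. *Under Assumptions 1–3 the estimator $\hat g$, which does not depend on $k,s,A,\kappa$ or the residual law, satisfies*
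$$\sup_{g\in\mathcal G}E\|\hat g-g\|^2\le n^{-\rho+o(1)}.$$
*If $\kappa<\kappa_1$ or $\kappa\ge\kappa_2$, a fixed candidate depending only on $k,s,\kappa$ has risk $O(n^{-\rho})$.*

THEOREM 2. *Under Assumptions 2 and 4 there is a $c>0$ such that, for large $n$, every estimator $\tilde g$ satisfies*
$$\sup_{g\in\mathcal G}E\|\tilde g-g\|^2\ge cn^{-\rho}.$$
*This holds even if $\tilde g$ uses the residual law.*

*Remark* 1. In the intermediate range, the usual construction by individually undetectable bumps suggests the exponent $2s(1-k\kappa)/\{1+\kappa(s-k)\}$, which exceeds $\rho$. The harder task is to detect the sum of many small undetectable changes in $g^{(k)}$.

We next find the exact risk above $\kappa_2$. For a function $X$ of finitely many residuals, with time shifts $X_\nu$, put $S(X)=\sum_\nu\operatorname{cov}(X_0,X_\nu)$. Let $\mathcal C$ consist of the bounded smooth functions of finitely many consecutive residuals that have bounded first and second derivatives. Let $\mathcal D\subset\mathcal C$ consist of those depending only on differences of their arguments. Following the idea of the location estimator of Pitman (1939), define
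$$S_*=\inf_{\phi\in\mathcal D}S(\varepsilon_1-\phi)\le S.$$

Let $P$ be the law of the two-sided residual sequence. For a piecewise smooth function $a$ on $[0,1]$, extended by zero, put $a_{N,i}=N^{-1/2}a\{(i-\frac12)/N\}$. Let $P_{N,a}$ be the law of $(\varepsilon_i+a_{N,i})_{i\in\mathbb Z}$.

PROPOSITION 3. *Suppose Assumptions 1 and 4 hold with $\kappa>\kappa_2$. Then $S_*>0$. As $N\to\infty$, the finite-dimensional distributions of $\log(dP_{N,a}/dP)$ under $P$ converge to those of*
$$S_*^{-1/2}\int a\,d\mathbb B-\frac1{2S_*}\int a^2,$$
*where $\mathbb B$ is standard Brownian motion.*

THEOREM 3. *Suppose Assumptions 1 and 4 hold with $\kappa>\kappa_2$. For an integer $s\ge1$ and $A>0$, let $\mathcal S$ be the periodic Sobolev ball $\|g^{(s)}\|^2\le A$. Then*
$$\inf_{\tilde g}\sup_{g\in\mathcal S}E\|\tilde g-g\|^2\sim\{(2s+1)A\}^{1/(2s+1)}\Big\{\frac{sS_*}{\pi(s+1)n}\Big\}^{2s/(2s+1)}.\tag{3·3}$$
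*The infimum includes estimators that use the residual law. It is attained asymptotically by an estimator depending only on $s$ and $A$.*

*Remark* 2. For $\kappa_1\le\kappa<\kappa_2$ the theorems determine the exponent and leave a factor $n^{o(1)}$ open.

## 4. EXAMPLES AND APPLICATIONS

Let the $z_i$ be independent standard normal variables, and consider the stationary solution of
$$\varepsilon_i=\lambda_i\varepsilon_{i-1}+(1-\lambda_i^2)^{1/2}z_i.\tag{4·1}$$
Here the $-\log\lambda_i$ are independent gamma variables with a common scale and shape $\kappa/2$, independent of the $z_i$, and $0<\kappa<1$. This is an Ornstein–Uhlenbeck process run on a gamma clock, the time change of Madan & Seneta (1990). The shape is proportional to the sampling interval, so frequent sampling makes $\kappa$ small.

The marginals are standard normal and $\gamma_\nu=(E\lambda_1)^{|\nu|}$. The scale can be chosen to give $E\lambda_1$ any value in $(0,1)$. To check the assumptions with $k=1$, condition on the $\lambda_i$.

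(a) Comparing the $l$-step transition law with $N(0,1)$ gives $\beta(l)\le C(E\lambda_1)^l$.

(b) A first difference is conditionally $N\{0,2(1-\lambda_i)\}$. Hence $Q(u)\asymp E\min\{1,u(1-\lambda_1)^{-1/2}\}\asymp u^\kappa$.

(c) The conditional information is
$$a_1^2+\sum_{i\ge2}\frac{(a_i-\lambda_ia_{i-1})^2}{1-\lambda_i^2}\le3\sum_i a_i^2+\sum_{i\ge2}\frac{2(a_i-a_{i-1})^2}{1-\lambda_i^2},$$
and the weights have the tail required by Assumption 4.

A linear estimator has the same risk under (4·1) as under a Gaussian AR(1) process. By Theorem 2 with $V_i=0$, it cannot improve on the kernel rate. Table 1 shows the comparison.

Table 1. *Minimax exponents for residuals* (4·1) *and* $s=2$

| Range | Linear estimators | All estimators |
|---|---|---|
| $2/3\le\kappa<1$ | $4/5$ | $4/5$ |
| $1/2<\kappa<2/3$ | $4/5$ | $(2-\kappa)/(1+\kappa)$ |
| $0<\kappa\le1/2$ | $4/5$ | $1$ |

The differences have an unbounded density for every $\kappa<1$, so the unconditional information for shifting one observation is infinite. Theorem 3 nevertheless applies when $\kappa>2/3$.

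For general $k$, form a stationary renewal sequence of independent blocks, of length $1$ or $k+1$ with equal probabilities. A short block is standard normal. A long block is centred normal with covariance matrix $I-(1-v^2)ee^{\rm T}$, where $e$ is the unit vector of $k$th difference weights and $v^\kappa$ is uniform on $(0,1)$. Given the blocks' positions and the values $v$, a difference aligned with a long block has variance proportional to $v^2$. All other differences have variance bounded below. The precision matrix of a long block is at most $I+v^{-2}ee^{\rm T}$, and the renewal structure is geometrically mixing. Thus Assumptions 1, 3 and 4 hold for $0<\kappa<1$. For second differences the upper threshold is $2/5$.

The faster rates require precise recording. If independent Gaussian measurement error of fixed variance is added to any process satisfying Assumption 1, then Assumption 4 holds with $V_i=0$, and Theorem 3 gives the exact risk. The estimators here are designed to establish the bounds; their finite-sample behaviour has not been studied.

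## APPENDIX

### *Proofs*

The constants $c,C>0$ may change from line to line. We use three standard consequences of Assumption 1; see Doukhan (1994).

(M1) The joint law of $a$ stretches of residuals, separated by lags of at least $l$, is within $(a-1)\beta(l)$ in total variation of the product of their laws.

(M2) If $X$ depends on $L$ consecutive residuals, then $|\operatorname{cov}(X_0,X_\nu)|\le C\beta(|\nu|-L+1)^{1/2}\|X\|_4^2$ for $|\nu|\ge L$. In particular $S(X)\le CL\|X\|_4^2$.

(M3) If such an $X$ has all moments, centred sums of $N$ consecutive shifts are $O(N^{1/2})$ in every $L^p$. They satisfy the invariance principle with variance $S(X)$.

By (M1), on an enlarged probability space the errors $\eta_j,\eta_j'$ in $D_j,D_j'$ almost certainly coincide with independent copies of $\Delta^k\varepsilon_1$. We use these copies in proving Propositions 1 and 2.

Extend $g$ beyond $1$ by its Taylor polynomial. Then $f=n^{-k}\bar g^{(k)}$, where $\bar g(t)$ is the average of $g\{t+(v_1+\dots+v_k)/n\}$ over $v\in[0,1]^k$. The function $\bar g$ has the smoothness of $g$, and $\|\bar g-g\|_\infty=O(1/n)$.

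We always have $Q(av)\le\lceil a\rceil Q(v)$. Assumption 3 and (3·2) give
$$mhQ(u)\ge n^c,\qquad Q(R)\le n^{o(1)}(R/u)^\kappa Q(u)\quad\text{uniformly in }R\ge u.\tag{A1}$$

*Proof of Proposition* 1. Piecewise interpolation gives a continuous piecewise polynomial $f_0$ with $\|f-f_0\|_\infty\le Cn^{-k}h^{s-k}\le u/2$. Choose $y_0$ with $\operatorname{pr}(|\eta_1-y_0|\le u/2)\ge Q(u)/3$. By Chebyshev's inequality $y_0=O(n^{1/2})$, so $f_0+y_0$ competes in step (i). By Bernstein's inequality and (A1), its count is almost certainly at least $cmhQ(u)$ on every piece. The same therefore holds for $\tilde f$.

Put $p(y)=\operatorname{pr}(|\eta_1-y|\le4u)$. On a piece, the polynomials of degree at most $r$ bounded by $2n$ have a uniform $u$-net of size $n^{O(1)}$. Apply Bernstein's inequality to the net, with tolerance $3u$. Almost certainly, for every piece and every such polynomial $q$,
$$\#\{j:|\eta_j-q(x_j)|\le2u\}\le2\sum_jp\{q(x_j)\}+\log^2n,$$
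where $j$ runs over the piece.

Take $q=\tilde f-f_0$. The left side is at least the count for $\tilde f$. Hence the average of $p\{q(x_j)\}$ on each piece is at least $2c_1Q(u)$, for some $c_1>0$. Call $y$ *heavy* if $p(y)\ge c_1Q(u)$. Since $p\le4Q(u)$, a fraction at least $c_1/4$ of the values $q(x_j)$ on each piece are heavy.

Points that are $9u$ apart have disjoint neighbourhoods of radius $4u$. By taking a maximal separated set we obtain the following covering property.

(H) The heavy points in an interval of length $R\ge u$ are covered by at most $CQ(R)/Q(u)$ intervals of length $18u$.

We also need a fact about a polynomial $q$ of degree at most $r$ with oscillation $1$ on $[0,1]$: the inverse image of a set of measure $\lambda$ has measure at most $C\lambda^{1/r}$. Indeed, $\sup|q'|\ge1$, so Remez's inequality bounds the measure of $\{|q'|<\theta\}$ by $C\theta^{1/(r-1)}$. The rest of the inverse image has measure at most $r\lambda/\theta$. Take $\theta=\lambda^{1-1/r}$.

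Suppose that $q$ has oscillation $R\ge u$ on some piece. By (H) and this fact, the number of heavy values $q(x_j)$ there is at most
$$Cmh\Big\{\frac{uQ(R)}{RQ(u)}\Big\}^{1/r}+\frac C{Q(u)}.$$
The last term allows one extra grid point for each component of the inverse image, and it is $o(mh)$ by (A1). It follows that $uQ(R)\ge cRQ(u)$, and then $(R/u)^{1-\kappa}\le n^{o(1)}$. So the oscillation on every piece is at most some $R_1=un^{o(1)}$, with $R_1\ge u$.

Since $q$ is continuous, its range on $[0,1]$ is an interval, now of length $R$ say. Every point of the range is within $R_1$ of a heavy point of the range. If $R\ge u$, (H) gives $R\le CR_1Q(R)/Q(u)$, and (A1) again yields $R\le un^{o(1)}$. Take for $x_*$ any heavy value of $q$. □

LEMMA 1. *For each $J$ there is an $R_0$ with the following property. Let $\nu$ be a positive measure with $\nu[-1,1]=1$ and $\nu[-R,R]\le R^{5/6}$ for all $R\ge1$. Then some smooth $\chi$, supported in $[-R_0,R_0]$ and with derivatives up to order $J+1$ bounded by $R_0$, satisfies*
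$$\int\chi'\,d\nu=1,\qquad\int\chi^{(a)}\,d\nu=0\quad(a=2,\dots,J).$$

*Proof of Lemma* 1. The distributions $\nu',\dots,\nu^{(J)}$ are linearly independent. Otherwise the Fourier transform of the tempered distribution $\nu$ would have finite support. Then $\nu$ would have a density $\sum_\omega p_\omega(x)e^{\iota\omega x}$, with finitely many polynomials $p_\omega$ and $\iota^2=-1$. If $p_\omega$ has the largest degree $d\ge0$, then $|\int_0^Re^{-\iota\omega x}d\nu|\sim cR^{d+1}$, which contradicts the growth bound.

Consequently there are test functions $\chi_1,\dots,\chi_J$ for which the matrix $(\int\chi_l^{(a)}d\nu)$ is invertible. Its inverse stays bounded on a vague neighbourhood of $\nu$. The measures in the lemma form a vaguely compact set, so finitely many neighbourhoods suffice. □

*Proof of Proposition* 2. Condition on the $D_j$, on the event of Proposition 1. The variables $U_j=\eta_j'-x_*+e_j$ are independent, where
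$$e_j=f(x_j')+x_*-\tilde f(x_j'),\qquad |e_j|\le\bar u:=un^\delta.$$

We first bound $B$. Let $F(v)$ be the fraction of the $U_j$ in $[-v,v]$. Bernstein's inequality on a dyadic grid shows that, almost certainly,
$$F(w)\ge cQ(u),\qquad F(v)\le CQ(v)\quad(v\ge w).$$
Let $\mathcal E$ be the intersection of this event with the earlier ones. Let $v$ maximize $F(v)v^{-5/6}$ over $v\ge w$. Since $\kappa<2/3$, (A1) gives $(v/w)^{5/6}\le n^{o(1)}(v/u)^{2/3}$. Hence $v\le un^{10\delta+o(1)}$.

Apply Lemma 1 to the empirical distribution of the $U_j/v$, divided by $F(v)$. The function $v\chi(\cdot/v)/F(v)$ satisfies (2·1) and vanishes outside $[-W,W]$. Therefore the chosen $\psi$ has $B\le C/Q(u)$ on $\mathcal E$.

Next we bound the fluctuations. With $\psi$ held fixed, let $\mu(e)$ be the integral of $\psi(y-x_*+e)$ against the law of $\eta_1$. For a set $I$ of consecutive indices put
$$Z_I(y)=\sum_{j\in I}\{1(-W\le U_j\le y)-\operatorname{pr}(-W\le U_j\le y)\}.$$
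Integration by parts gives, for $0\le a\le J$,
$$\Big|\sum_{j\in I}\{\psi^{(a)}(U_j)-\mu^{(a)}(e_j)\}\Big|\le Bw^{-a}\int_{-W}^W|Z_I(y)|\,dy.\tag{A2}$$
The integral does not involve $\psi$. By the inequalities of Minkowski and Doob, its maximum over the initial segments of $L$ given indices has $L^2$ norm at most $4W\{LQ(W)\}^{1/2}$. Put $\sigma=WQ(W)^{1/2}/Q(u)$, so that $\sigma^2\le u^{2-\kappa}n^{33\delta+o(1)}$. On $\mathcal E$, the maximal partial sum of $\psi(U_j)-\mu(e_j)$ thus has $L^2$ norm at most $C\sigma L^{1/2}$.

It remains to show that $\lambda(e)=\mu(e)-e$ is nearly constant. Let $T=Bm^{-1}\int|Z_{\{1,\dots,m\}}|$, so that $\|1_{\mathcal E}T\|_2\le C\sigma m^{-1/2}$. By (2·1) and (A2), the average of the $\lambda^{(a)}(e_j)$ has modulus at most $w^{-a}T$ for $1\le a\le J$. Writing $A_a=\sup_{|e|\le\bar u}|\lambda^{(a)}(e)|$, we deduce
$$A_a\le w^{-a}T+2\bar uA_{a+1}\quad(1\le a\le J),\qquad A_{J+1}\le Bw^{-J}.$$
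Since $\bar u/w=n^{-\delta}$ and $J\delta\ge1$, iteration gives
$$|\lambda(e_j)-\lambda(0)|\le\bar uA_1\le T+C\bar uB/n.$$
The last term is at most $C\sigma m^{-1/2}$ because $Q(u)\ge1/n$. Finally,
$$X_j=f(x_j')+\{x_*+\lambda(0)\}+\{\lambda(e_j)-\lambda(0)\}+\{\psi(U_j)-\mu(e_j)\}.$$
The result follows, since $Lm^{-1/2}\le L^{1/2}$. □

*Proof of Theorem* 1. Let $\kappa<\kappa_2$. Consider a candidate satisfying (3·2) and $0\le\alpha_3<1$, and put $M=nb$. On cell $j$,
$$(G-\bar g)^{(k)}=n^kc_*+n^k\xi_j+O(\tau^{\min(1,s-k)}).$$
The last term is $o(n^{-1/2})$ because $s>k+\frac12$.

Integrate $k$ times over a piece of length $b$. For the first integration use Proposition 2 with $L\asymp b/\tau$; each further integration contributes a factor $b$. On the piece, $G-g$ is therefore a polynomial of degree at most $k$ plus a remainder. On $\mathcal E$, the supremum of the remainder has mean square at most
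$$M^{2k-1}u^{2-\kappa}n^{33\delta+o(1)}+o(1/n).$$

The least squares fit reproduces the polynomial. Since $M/\ell\to\infty$, its normalized design matrix has a nonsingular limit, and its weights are $O(1/M)$. The residuals contribute a variance $O(1/M)$ by (M2). Truncation makes the complement of $\mathcal E$ negligible. The mean squared error of the candidate is thus, uniformly in $t$, at most
$$C/M+M^{2k-1}u^{2-\kappa}n^{33\delta+o(1)}.$$
This is $O(1/M)$ provided that $2k(1-\alpha_3)\le\alpha_1(2-\kappa)-34\delta$.

Conditions (3·2) allow $\delta$ to be arbitrarily small and $\alpha_1$ to be arbitrarily close to
$$\alpha_*=s/\{1+\kappa(s-k)\}>k.$$
Hence $1-\alpha_3$ can be arbitrarily close to $\rho=\min\{1,\alpha_*(2-\kappa)/(2k)\}$. If $\kappa<\kappa_1$ we may take $\alpha_3=0$. If $\kappa\ge\kappa_2$, an ordinary candidate with $r\ge s$ has mean squared error $O\{b^{2s}+(nb)^{-1}\}$. This is $O(n^{-\rho})$ at $\alpha_3=1/(2s+1)$. A candidate used on its own need not have rational $\alpha_3$, and those in the list approach this value.

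For the selection step, (M1) and truncation allow us to treat the test residuals as independent of each other and of the training data. Let $L_a$ be the average squared error of candidate $a$ at the test points. Write the average product of its errors with the test residuals as $L_a^{1/2}\zeta_a$, so that $E\zeta_a^2\le\gamma_0/m$. The selected index $\hat a$ satisfies
$$L_{\hat a}\le L_a+2L_{\hat a}^{1/2}|\zeta_{\hat a}|+2L_a^{1/2}|\zeta_a|.$$
Therefore $EL_{\hat a}\le3EL_a+8\gamma_0\lceil\log n\rceil/m$. Also $\|\hat g-g\|^2\le C(L_{\hat a}+\tau^2)$. Every listed candidate eventually competes, and $m=n^{1-o(1)}$. □

*Proof of Theorem* 2. We use the van Trees inequality (Gill & Levit, 1995), conditionally on $\Omega$. Let $g_\theta$ be linear in $\theta$, and give the $\theta_j$ independent priors with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. For any nonzero direction $v$, which may depend on $\Omega$,
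$$E[\{\tilde g(t)-g_\theta(t)\}^2\mid\Omega]\ge\frac{g_v(t)^2}{\pi^2|v|^2+g_v^{\rm T}I_\Omega g_v}.\tag{A3}$$
In the denominator $g_v$ denotes the vector of values at the design points. Constant curves give the bound $c/n$. Assumption 4 remains true when $\kappa$ is decreased, so it suffices to treat $\kappa_1<\kappa\le\kappa_2$.

Put $N=n^{\kappa\alpha_*}$ and $h=N/n$. For a small constant $c_0$, put $u=c_0n^{-k}h^{s-k}=c_0n^{-\alpha_*}$. Let $K=2\lceil n^\rho/N\rceil$, $M=KN$ and $b=Kh$. Then
$$Nu^\kappa=c_0^\kappa,\qquad M\asymp n^\rho=o(n),\qquad u^2M^{2k}\asymp1/N.\tag{A4}$$
Let $\varphi\ge0$ be a nonzero smooth function supported in $(0,1)$. Let $g_\theta$ be the $k$-fold integral, from zero, of
$$c_0h^{s-k}\sum_j\theta_j\varphi(t/h-j).$$
For small $c_0$ all these curves lie in $\mathcal G$.

Call the block $[jh,(j+1)h]$ *good* if $u^2\sum V_i\le1$, the sum being over those $i$ for which $[t_i,t_{i+k}]$ meets the block. The tail condition gives $E\min(1,u^2V_i)\le Cu^\kappa$. A block therefore fails to be good with probability at most $Cc_0^\kappa$.

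Fix $t\in[\frac14,\frac34]$. Take $2k+1$ adjacent groups of $K$ blocks, numbered $0,\dots,2k$, with $t$ in the second half of group $1$. For small $c_0$, Markov's inequality shows that with probability at least $\frac12$ every even-numbered group contains $K/2$ good blocks. On this event form $K/2$ disjoint tuples, each containing one good block from every even-numbered group.

If a tuple has left endpoints $y_0<\dots<y_k$, give its $a$th block the coefficient
$$b^k\prod_{l\ne a}(y_l-y_a)^{-1}.$$
Give all unused blocks the coefficient zero. This defines $v$.

The coefficients are bounded, and the first in each tuple is at least $c>0$. They are multiples of divided-difference weights, so they annihilate polynomials of degree below $k$. Hence $g_v$ vanishes outside the $2k+1$ groups, and $\|g_v\|_\infty\le CuM^k$. Only group $0$ contributes at $t$, and it lies at distance at least $b/2$. Thus $g_v(t)\ge cuM^k$.

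Moreover $\Delta^kg_v(t_i)$ is $O(u)$, and it vanishes unless $[t_i,t_{i+k}]$ meets a chosen block. By (A4), the denominator in (A3) is at most $C(K+u^2M^{2k+1})\le CK$, and the numerator is at least $c/N$. The Bayes risk at $t$ is therefore at least $c/M$. Integration over $t$ completes the proof. □

For $\psi\in\mathcal C$, let $\dot\psi$ be the sum of its first partial derivatives. For two laws with densities $p,q$, put $H^2=\int(p^{1/2}-q^{1/2})^2$. Their affinity is $1-H^2/2$.

LEMMA 2. *Suppose Assumption 1 holds.*

(i) *For every $\psi\in\mathcal C$, $S_*(E\dot\psi)^2\le S(\psi)$.*

(ii) *If $S_*>0$, the laws of $(\varepsilon_i)_{1\le i\le N}$ and $(\varepsilon_i+\theta_NN^{-1/2})_{1\le i\le N}$ satisfy $\limsup H^2\le\theta^2/(4S_*)$ whenever $\theta_N\to\theta$.*

*Proof of Lemma* 2. (i) We may assume $E\dot\psi=1$. Let bars denote averages over $M$ consecutive shifts. Let $-\phi$ be the average $\bar\psi$ computed after subtracting $\bar\varepsilon$ from every residual. Then $\phi\in\mathcal D$, and Taylor expansion gives
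$$\bar\varepsilon-\phi=\bar\psi+R,\qquad R=\bar\varepsilon\,(1-\bar{\dot\psi})+O(\bar\varepsilon^2).$$
By (M3), $\|R\|_4=O(1/M)$, so $S(R)=O(1/M)$ by (M2). The seminorm $S^{1/2}$ vanishes on the difference between a function and an average of its shifts. Hence $S_*^{1/2}\le S(\psi)^{1/2}+O(M^{-1/2})$. Let $M\to\infty$.

(ii) Let $\psi\in\mathcal C$ have $N$ arguments and satisfy $|\psi|\le L$. Put $l=\lceil N^{1/2}\rceil$. Split a long sum of shifts of $\psi$ into residue classes modulo $N+l$. Minkowski's inequality and (M2) give
$$S(\psi)\le(N+l)(E\psi^2+L^2\delta_N),\tag{A5}$$
where $\delta_N\to0$ does not depend on $\psi$.

We use the dual form of the Hellinger distance; compare Liero, Mielke & Savaré (2018). Let $p,q$ be densities of the two laws with respect to their sum. Truncate $(q/p)^{1/2}$ to $[1/L,L]$ and approximate the result by some $\chi\in\mathcal C$ with values in that interval. We can arrange that
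$$E_q(1-1/\chi)-E_p(\chi-1)\ge H^2-3/L.$$
Put $\psi_t=(\chi-1)/\{1+t(\chi-1)\}$ for $0\le t\le1$. Then $\psi_0=\chi-1$, $\psi_1=1-1/\chi$, $|\psi_t|\le L$ and $\partial_t\psi_t=-\psi_t^2$.

Evaluate $\psi_t$ at the residuals shifted by $t\theta_NN^{-1/2}$. With $c_N^2=\theta_N^2(N+l)/(NS_*)$, part (i) and (A5) give
$$\frac d{dt}E\psi_t\le|c_N|(E\psi_t^2+L^2\delta_N)^{1/2}-E\psi_t^2\le c_N^2/4+L^2\delta_N.$$
Integrate over $t$, let $N\to\infty$, and then let $L\to\infty$. □

*Proof of Proposition* 3. Conditionally on $\Omega$, a shift by a vector $a$ has $H^2\le\min(2,a^{\rm T}I_\Omega a/4)$. Take expectations and let the observation window increase. For the law $P^a$ of $\varepsilon+a$, with $a$ finitely supported, this gives
$$H^2(P,P^a)\le C\sum_i(a_i^2+|\Delta^ka_i|^\kappa).\tag{A6}$$
For a piecewise smooth function $a$,
$$\sum_i|\Delta^ka_{N,i}|^\kappa=O(N^{1-\kappa(k+1/2)}+N^{-\kappa/2})\to0,$$
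because $\kappa>\kappa_2$. Hence
$$\limsup H^2(P,P_{N,a})\le C\|a\|^2.\tag{A7}$$

For $\phi\in\mathcal D$, define a statistic of the observed sequence $y$ by
$$T_N(a)=\sum_ia_{N,i}\{y_i-\phi(y_i,y_{i+1},\dots)+E\phi\}.$$
Under $P$ it is asymptotically $N\{0,S(\varepsilon_1-\phi)\|a\|^2\}$, jointly for finitely many $a$, by (M3). Since $\phi$ depends only on differences, adding $a_N$ to $y$ changes the statistic by $\|a\|^2+o(1)$. For a small constant function $a$, (A7) keeps the two limit laws away from mutual singularity, uniformly in $\phi$. Thus $S_*>0$.

We next show that a fixed gap in the data can be refilled. Let $I$ be a set of $l$ consecutive indices, and let $\epsilon>0$. Add independent normal noise to the coordinates in $I$. By (A6), if its variance is small the resulting law $P'$ is within $\epsilon/2$ of $P$ in total variation. Under $P'$, these coordinates have a conditional density given the others. By martingale convergence and Scheffé's lemma, it is the $L^1$ limit of the conditional densities given finitely many neighbours.

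There is therefore a Markov kernel $\Gamma$, which redraws the coordinates in $I$ from finitely many neighbours, such that $\Gamma P$ is within $\epsilon$ of $P$. The same holds for $P_{N,a}$ up to $o(1)$, wherever the gap is placed. Indeed, setting $a_N$ to zero on the gap and these neighbours changes the law by $o(1)$, by (A6), and the remaining shift commutes with $\Gamma$.

Now let $a$ be a step function with values $\theta_j$ on intervals of small lengths $d_j$. Delete $l$ observations at each endpoint of these intervals. Refilling cannot decrease the affinity, and it restores both laws with arbitrarily small error. By (M1), the remaining stretches are independent up to an error $O\{\beta(l)\}$. Apply Lemma 2(ii) to each stretch, and let $N\to\infty$, $\epsilon\to0$ and $l\to\infty$ in turn. The lower limit of the affinity of $P$ and $P_{N,a}$ is at least $\prod_j\{1-d_j\theta_j^2/(8S_*)\}$. Refining the partition gives
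$$\liminf\{1-\tfrac12H^2(P,P_{N,a})\}\ge e^{-\Lambda/8},\qquad\Lambda=\|a\|^2/S_*.\tag{A8}$$
By (A7) and translation invariance of $H$, this extends to all piecewise smooth $a$.

Finally, let $\chi$ be $\exp\{T_N(a)/(2S_*)-\Lambda/4\}$, truncated to $[1/L,L]$. With $p,q$ densities of $P$ and $P_{N,a}$,
$$\int\{(\chi p)^{1/2}-(q/\chi)^{1/2}\}^2=E_p\chi+E_q\chi^{-1}-2\int(pq)^{1/2}.$$
Let $N\to\infty$, then $L\to\infty$, and then $S(\varepsilon_1-\phi)\to S_*$. Both expectations tend to $e^{-\Lambda/8}$, so the left side tends to zero by (A8). Since the $T_N(a)$ are tight,
$$\log(q/p)-T_N(a)/S_*+\Lambda/2\to0$$
in $P$-probability in this iterated limit. The joint normal limits of the $T_N(a)$ give the result. □

*Proof of Theorem* 3. For $v>0$ put
$$\omega(v)=\{nA(s+1)(2s+1)/(s\pi^{2s}v)\}^{1/(2s+1)}.$$
The right side of (3·3) equals $sS_*\omega(S_*)/\{(s+1)n\}$.

For the lower bound we localize as in Golubev & Nussbaum (1990). Let $e_j$ be the orthonormal eigenfunctions of $(-1)^sd^{2s}/dt^{2s}$ on $[0,1]$ whose derivatives of orders $0,\dots,s-1$ vanish at both ends. The eigenvalues satisfy $\lambda_j\sim(\pi j)^{2s}$. Fix $J$ and $0<\epsilon<1$, and choose an integer $N$ with $Jn/N\sim(1-\epsilon)\omega(S_*)$. Put
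$$g(t)=N^{-1/2}\sum_{l=0}^{\lfloor n/N\rfloor-1}\sum_{j=1}^J\theta_{lj}e_j(nt/N-l).$$
Let $v_j=(J/j)^s-1$. Give the $\theta_{lj}$ independent, finitely supported priors approximating $N(0,S_*v_j)$. The approximation is to be close both in second moment and in Bayes risk under $N(0,S_*)$ noise, the latter being $S_*v_j/(1+v_j)$ for the normal prior.

As $J\to\infty$,
$$\sum_j\lambda_jv_j\sim\frac{s\pi^{2s}J^{2s+1}}{(s+1)(2s+1)},\qquad\sum_j\frac{v_j}{1+v_j}\sim\frac{sJ}{s+1}.$$
Since $\|g^{(s)}\|^2=n^{-1}(n/N)^{2s}\sum\lambda_j\theta_{lj}^2$, the law of large numbers gives $\operatorname{pr}(g\in\mathcal S)\to1$ for large fixed $J$.

The loss is at least $n^{-1}\sum(\tilde\theta_{lj}-\theta_{lj})^2$, where the estimated coefficients are truncated to the range of the prior. This sum is $O(1/N)$, which is the order of (3·3). The event $g\notin\mathcal S$ is therefore negligible.

When estimating the coefficients with a given $l$, reveal all other coefficients and all residuals outside the sample. The resulting experiment is a finite subfamily of $\{P_{N,a}\}$. For finite parameter sets, convergence of likelihood ratios implies convergence of Bayes risks (Le Cam & Yang, 2000). By Proposition 3, the total Bayes risk is asymptotically at least $N^{-1}S_*\sum_jv_j/(1+v_j)$, up to the arbitrarily small error in the priors. Letting $J\to\infty$ and $\epsilon\to0$ proves the lower bound.

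For the upper bound, take for each dimension a countable, uniformly dense family of smooth compactly supported functions of successive differences. List them as $\phi_1=0,\phi_2,\dots$, with repetitions. Arrange that $\phi_j$ has at most $j$ arguments, and that it and its first derivatives are bounded by $j$. By (M2), the numbers $S_j=S(\varepsilon_1-\phi_j)$ have infimum $S_*$.

Put $d=\lceil\log n\rceil$ and $n_0=\lfloor n/\ell\rfloor$. For $j\le d$, let $Z_{ij}=Y_i-\phi_j(Y_i,Y_{i+1},\dots)$, omitting the correction for the last $d$ indices. Define
$$\hat S_j=\frac1{2\ell n_0}\sum_{i=1}^{n_0}\Big\{\sum_{l=0}^{\ell-1}(Z_{i+l,j}-Z_{i+\ell+l,j})\Big\}^2.$$
Let $\hat\jmath$ minimize $\hat S_j$, and let $\hat S$ be the minimum truncated to $[1/d,d]$. Estimate the zeroth Fourier coefficient of $g$ by the mean of the $Y_i$. For $p\ne0$, estimate the $p$th coefficient by
$$\{1-|2p/\omega(\hat S)|^s\}_+\ n^{-1}\sum_iZ_{i\hat\jmath}\,e^{-2\pi\iota pt_i}.$$

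When $g=0$, (M2) shows that $\hat S_j$ has bias $O(d^C/\ell)$ and variance $n^{-1+o(1)}$. Since $\|g'\|\le C$ on $\mathcal S$, the curve changes $\hat S_j$ by at most $n^{-1/2+o(1)}$ in $L^1$. Hence $\max_{j\le d}|\hat S_j-S_j|\le\ell^{-1/2}$, except with probability smaller than every power of $1/d$. Outside the exceptional event, both $\hat S$ and $S_{\hat\jmath}$ equal $S_*+o(1)$.

In each Fourier sum, constants cancel. The effect of $g$ inside $\phi_j$ and that of the last $d$ indices are $O(d^C/n)$. The centred noise from the first $3n_0$ indices has mean square $O(d^Cn_0/n^2)$, even after maximizing over $j$. Aliasing contributes $O(n^{-2})$ to the total squared error. By Minkowski's inequality, all these terms are negligible.

By (M1), we may treat $(\hat\jmath,\hat S)$ as independent of the residuals beyond index $3n_0$. Given this pair, the remaining noise in a Fourier sum has mean zero. By (M2) its variance is $\{S_{\hat\jmath}+O(d^C/\ell)\}/n$, uniformly over the frequencies used. The conditional risk is therefore at most, up to negligible terms,
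$$\frac A{\{\pi\omega(\hat S)\}^{2s}}+\frac{2s^2S_{\hat\jmath}\,\omega(\hat S)}{(s+1)(2s+1)n}.$$
This never exceeds $d^Cn^{-2s/(2s+1)}$. Outside the exceptional event it is asymptotic to the right side of (3·3). □
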